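# Single-Sample Bilateral SAM Escapes Lazy Training: A Sharp Radius Threshold and a Separation from SAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilateral Sharpness-Aware Minimization (BSAM) corrects the gradient by a norm-matched difference of the gradients at an ascent point and a descent point. It has been reported to find flatter solutions and to generalize better than SAM, but its existing analysis only bounds the gradient norm. We prove versions of both claims for the binary logistic loss, with batch size one, in the small-step limit and without weight decay.

First, we consider a locally smooth network of any depth with a symmetric zero-output initialization, separating tangent features and a large output scale $\alpha$. For every radius $\rho\to0$, SAM stays near its initialization for time $e^{o(\alpha)}$. BSAM has a sharp threshold at $\rho=\kappa^*(\log\alpha)/\alpha$, with $\kappa^*$ explicit. Below it, BSAM stays lazy for time $\exp(\alpha^c)$. Above it, under a nondegeneracy condition met by homogeneous networks of degree at least two, BSAM changes the tangent kernel in time $O(1/\log\alpha)$.

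Second, we consider two-layer diagonal networks over $d$ arbitrary binary features. For every distribution with sufficient label noise, BSAM satisfies an $\ell_1$ oracle inequality for the time-averaged test loss. It needs polynomial time, no early stopping, and a sample size polylogarithmic in $d$ and in the initialization scale. On an explicit such distribution, SAM with fewer than $c\sqrt d$ samples has asymptotic test loss no better than the zero predictor, for every fixed radius.

## I. Introduction

An over-parameterized network can fit its training set in many ways, and the optimizer chooses among them. Sharpness-Aware Minimization (SAM) [1] steers this choice by evaluating the gradient at a nearby ascent point. Deng et al. [2] argued that such a one-sided flatness indicator is insufficient. Their Bilateral SAM (BSAM) also evaluates a descent point, rescales the gradient found there, and subtracts it. They report smaller Hessian eigenvalues and better test accuracy than SAM, with the largest gains under label noise. Their theorem is a stationarity bound under an alignment assumption, and it does not compare the two methods.

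However, the usual local theory of SAM cannot supply this comparison, because the logistic loss has no finite minimizer on separable data. A classifier can make its loss, its Hessian and its loss over a ball all small simply by enlarging its logits. At a large output scale this takes almost no movement of the weights. The network then remains a kernel method, a situation known as lazy training [12].

In this paper, we show that SAM takes this route while BSAM avoids it. The ascent step multiplies the weight of a well-classified example by an exponentially large factor. SAM spends this factor on increasing the margin. The norm matching in BSAM cancels that component to first order, so the factor acts on the network Jacobian instead.

All results concern the binary logistic loss and the small-step limit with batch size one, without momentum or weight decay. The contributions are the following.

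- **A sharp threshold.** For locally smooth networks with symmetric initialization and separating tangent features, we find the radius at which BSAM leaves lazy training, under a nondegeneracy condition (Theorem 1). In units of logits it is $\kappa^*\log\alpha$, whereas SAM remains lazy at every radius $o(\alpha)$.
- **The flatness measure that BSAM descends.** With equal, vanishing radii well above the threshold, BSAM follows the gradient flow of the mean Jacobian norm, as long as smoothness and separability persist (Theorem 2).
- **A separation in generalization.** On diagonal networks with binary features and noisy labels, BSAM competes with every predictor of small $\ell_1$ norm using polylogarithmically many samples (Theorem 3). On one such problem, SAM with any fixed radius needs polynomially many samples to have a nontrivial test loss in the long run (Theorem 4).

## II. Related Works

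### A. Background of SAM and BSAM

Let $(x_i,y_i)$, $i=1,\dots,n$, be the training set, with $y_i\in\{\pm1\}$. We write $\mathbb E_i$ for the average over $i$. The margins and the training loss are
$$m_i(w)=y_if(w,x_i),\qquad L=\mathbb E_i\,\ell(m_i),\qquad \ell(m)=\log(1+e^{-m}).$$
Let $g$ be the loss gradient of one sampled example. Let $g^{\max}$ and $g^{\min}$ be its loss gradients at $w+\rho g/\|g\|$ and $w-\lambda\rho g/\|g\|$. SAM steps along $-g^{\max}$. BSAM [2, Algorithm 1] steps along
$$-\Big(g+g^{\max}-\frac{\|g^{\max}\|}{\|g^{\min}\|}\,g^{\min}\Big).\tag{1}$$
Deng et al. decay the descent radius during training. We therefore allow any continuous schedule $\lambda=\lambda(t)\in[0,1]$, unless stated otherwise.

### B. Theory of SAM and of Lazy Training

The closest results fall into two groups.

The first group studies which solutions SAM selects. Wen et al. [3] showed that single-sample SAM reduces the Hessian trace near a manifold of finite minimizers. Andriushchenko and Flammarion [4] analyzed diagonal networks with the squared loss. Chen et al. [5] separated SAM from SGD in a signal-plus-noise model. Moon et al. [6] showed that SAM on two-layer diagonal classifiers has the same limiting direction as gradient descent, provided the loss vanishes and the direction converges. They also describe collapse to the origin.

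The split of the SAM gradient into a logit factor and a Jacobian factor appears in Baek et al. [7], Springer et al. [8] and Singh et al. [9], and we build on it. The Jacobian-only methods of [7], [9] use the unperturbed logit factor, so they lack the amplification studied here. Gradient components orthogonal to a descent direction are also used in GSAM [10] and LookSAM [11].

The second group studies how lazy training ends. Moroshko et al. [13] showed that gradient flow on diagonal classifiers leaves the kernel regime only at extremely small losses. Lyu et al. [14] proved a sharp transition in time for homogeneous networks with weight decay. Zhang et al. [15] proved an escape for two-layer linear regression with injected label noise, and observed one for SAM experimentally. The escape proved here uses neither weight decay nor injected noise, and its threshold is in the radius.

Our proofs borrow the logarithmically growing max-margin comparator of Soudry et al. [16]. They also use the relative-entropy potential of exponentiated gradient [17], which applies to squared parameterizations [18].

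## III. Method

### A. The Bilateral Correction

Put $\psi(m)=-\ell'(m)=1/(1+e^m)$ and $\nu_i=\nabla m_i/\|\nabla m_i\|$. The two probes of example $i$ are $w_i^{\max}=w-\rho\nu_i$ and $w_i^{\min}=w+\lambda\rho\nu_i$. Write
$$m_i^{\max}=m_i(w_i^{\max}),\qquad \chi_i=\psi(m_i^{\max}),\qquad \varsigma_i=\frac{\|\nabla m_i(w_i^{\max})\|}{\|\nabla m_i(w_i^{\min})\|}.$$
Averaging the updates over $i$ gives the flows
$$\text{SAM:}\quad \dot w=\mathbb E_i\big[\chi_i\nabla m_i(w_i^{\max})\big],\tag{2}$$
$$\text{BSAM:}\quad \dot w=\mathbb E_i\big[\psi(m_i)\nabla m_i(w)-\chi_i\mathbf c_i\big],\qquad \mathbf c_i=\varsigma_i\nabla m_i(w_i^{\min})-\nabla m_i(w_i^{\max}).\tag{3}$$
These are the limits of the stochastic iterates on bounded time intervals as the learning rate tends to zero [19]. All our theorems are about (2) and (3).

**Why the two flows differ:** A first-order expansion in $\rho$ gives
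$$\mathbf c_i=(1+\lambda)\rho\,(I-\nu_i\nu_i^\top)\nabla^2m_i\,\nu_i+O(\rho^2).\tag{4}$$
Since $\nabla^2m_i\,\nu_i=\nabla\|\nabla m_i\|$, the correction lowers the Jacobian norm of example $i$ while preserving its margin to first order. Its weight $\chi_i$ can exceed the weight $\psi(m_i)$ of the loss gradient by a factor of about $e^{\rho\|\nabla m_i\|}$. In SAM, the two effects carry the same weight $\chi_i$.

The main difficulty is that the correction for one example changes the margins of the others. We must show that this interaction does not inflate the margins and switch the correction off.

### B. Escape Analysis

Let $m_i=\alpha h_i$, where the functions $h_i$ are fixed and $\alpha\to\infty$, as in [12].

**Assumption 1 (Symmetric initialization).** In orthonormal coordinates $w=(u,v)$, we have $h_i(u,-v)=-h_i(u,v)$ and $w(0)=(u_0,0)$.

This holds for any network whose linear output layer starts at zero. It also holds for the difference of two identically initialized copies of any network. Define the signed tangent features, their norms and the mean Jacobian norm by
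$$J_i(u)=\nabla_vh_i(u,0),\qquad G_i(u)=\|J_i(u)\|,\qquad \Phi(u)=\mathbb E_i\,G_i(u).$$
Call $u$ *regular* if every $h_i$ is $C^3$ near $(u,0)$ and some $\zeta$ satisfies $J_i(u)^\top\zeta>0$ for all $i$. A ReLU network meets the smoothness requirement when no pre-activation vanishes on a training input.

**Assumption 2 (Smoothness and separability).** The point $u_0$ is regular.

**Assumption 3 (Nondegeneracy).** The convex hull of $\nabla G_1(u_0),\dots,\nabla G_n(u_0)$ does not contain $0$.

For positively homogeneous networks of degree $k\ge2$, Assumption 3 follows from Assumption 2, because $u_0^\top\nabla G_i(u_0)=(k-1)G_i(u_0)>0$.

Let $z^*$ be the vector of least norm with $J_i(u_0)^\top z^*\ge1$ for all $i$, and set
$$\gamma_i=J_i(u_0)^\top z^*,\qquad \kappa^*=2\min_i\frac{\gamma_i}{G_i(u_0)}.$$

**Theorem 1 (Sharp radius threshold).** *Suppose Assumptions 1 and 2 hold. The constants $c,C>0$ below do not depend on $\alpha$ or on the schedule $\lambda$.*

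*(a) For SAM, if $A=\rho+\alpha^{-1}\log(2+\alpha^2t)$ is at most $c$, then $\|w(t)-w(0)\|\le CA$.*

*(b) For BSAM with $\rho=\kappa(\log\alpha)/\alpha$ and fixed $0<\kappa<\kappa^*$,*
$$\sup_{t\le\exp(\alpha^c)}\|w(t)-w(0)\|\to0\qquad(\alpha\to\infty).$$

*(c) For BSAM with $\rho=\kappa(\log\alpha)/\alpha$ and fixed $\kappa>\kappa^*$, suppose Assumption 3 also holds. For all large $\alpha$ there is a time $t\le C/\log\alpha$ at which $L=o(1)$, $v=o(1)$, and*
$$G_i(u(t))\le G_i(u_0)-c\quad\text{for some }i.$$

The proof is in Appendix A.

**Remark:** The numbers $G_i^2$ form the diagonal of the tangent kernel, so (c) is a change of the kernel by a constant amount. The theorem includes $\lambda=0$. Thus norm matching, rather than the location of the descent probe, causes the escape.

### C. Top Eigenvalues of the Hessian

With equal radii, the two probes are mirror images of each other when $v=0$. This lets us identify the trajectory.

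**Theorem 2 (Limiting flow).** *Suppose Assumption 1 holds and $\lambda\equiv1$. Let $\rho\to0$ and $\alpha\rho/\log\alpha\to\infty$. Let*
$$\frac{d\bar u}{d\tau}=-2\nabla\Phi(\bar u),\qquad \bar u(0)=u_0,$$
*and suppose $\bar u(\tau)$ is regular for $0\le\tau\le\tau_1$. Then BSAM satisfies*
$$\sup_{\tau\le\tau_1}\Big\|w\Big(\frac{\tau}{\alpha\rho}\Big)-(\bar u(\tau),0)\Big\|\to0,\qquad \int_0^{\tau_1}L\Big(w\Big(\frac\tau{\alpha\rho}\Big)\Big)d\tau\to0.$$

The proof is in Appendix B. The regular points form an open set, so Assumption 2 always provides some $\tau_1>0$.

**Remark:** The Hessian of the loss of example $i$ is $\alpha^2\ell''(m_i)\nabla h_i\nabla h_i^\top-\alpha\psi(m_i)\nabla^2h_i$. When $m_i\ge0$ and $v=o(1)$, its top eigenvalue is $\alpha^2\ell''(m_i)(G_i^2+o(1))$. At a given loss value, $G_i$ therefore measures the sharpness of example $i$. BSAM descends the mean of these quantities while fitting the data. By Theorem 1(a), SAM with the same radius changes none of them in the limit, even over time $e^{o(\alpha)}$.

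## IV. Generalization Results

### A. Setup

We now follow training for all time in a specific architecture. Let $\phi_0\equiv1$, and let $\phi_1,\dots,\phi_d$ be arbitrary features with values in $\{\pm1\}$, such as input bits or frozen threshold neurons. The two-layer diagonal network with an output bias is
$$f(x)=\beta+\frac12\sum_{k=0}^d\big(w_{k,+}^2-w_{k,-}^2\big)\phi_k(x).\tag{5}$$
All parameters are trained and perturbed. We initialize $\beta=0$ and $w_{k,\pm}=\omega\ge1$, and put $N_0=(d+1)\omega^2$. The parameter gradient $\nabla f(x)$ initially has norm $\sqrt{1+2N_0}$ at every input.

The training examples are independent draws from a distribution. The test loss is $R(f)=\mathbb E\,\ell(yf(x))$, and $f_t$ is the predictor at time $t$. For $g$ in the span of the features, $\|g\|_1$ is the least $\ell_1$ norm of a coefficient vector representing $g$.

### B. Robustness to Label Noise

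**Assumption 4 (Noise).** $R(g)\ge\rho$ for every $g$ in the span of the features.

This holds whenever the conditional entropy of $y$ given $x$ is at least $\rho$.

**Theorem 3 (Oracle inequality).** *There is an absolute constant $C$ with the following property. Let $0<\rho\le1/50$, suppose Assumption 4 holds, and put*
$$\Lambda=\log(nN_0/\rho),\qquad T_1=18n\sqrt{N_0}/\rho.$$
*If $n\ge C(\Lambda/\rho)^{10}$, then with probability at least $1-1/n$, BSAM on (5) satisfies both of the following.*

*(a) $\|\nabla f_t(x)\|\le C(\Lambda/\rho)^2$ for every $x$ and every $t\ge T_1$.*

*(b) For every $T\ge18nN_0/\rho^2$,*
$$\frac1{T-T_1}\int_{T_1}^TR(f_t)\,dt\le\inf_g\big\{R(g)+C\rho(1+\|g\|_1)\big\}.$$

The proof is in Appendix C. Its key step is Lemma 3, which shows that the examples cannot inflate one another's margins before the large initialization has been removed.

**Remark:** The features may be arbitrarily correlated, and the model may be misspecified. The bound holds for arbitrarily long training, even when the network can interpolate the noisy labels. We have not optimized the exponent $10$.

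### C. Comparison with SAM

Let $x$ be uniform on $\{\pm1\}^d$ and let $\phi_k(x)=x_k$. Let $y$ equal $x_1$, flipped independently with probability $1/4$. The optimal test loss is $0.562\ldots$, attained by $(\log3)x_1$. The zero predictor has test loss $\log2=0.693\ldots$

**Theorem 4 (No fixed radius suffices for SAM).** *There is an absolute constant $C$ with the following property. For this distribution, let $d\ge Cn^2$. With probability at least $1-1/n$, SAM on (5) satisfies both of the following for every $\omega\ge1$.*

*(a) For every fixed $\rho\ge0$, $\ \liminf_{t\to\infty}R(f_t)\ge\log2$.*

*(b) If $\rho\le\sqrt{N_0}/(100n)$, then $\|\nabla f_t(x)\|\ge\sqrt{N_0}$ for all $t$ and $x$. Moreover, the test classification error is at least $\frac12-C\sqrt{n/d}$ for $0<t\le\exp(N_0/(100n))$.*

The proof is in Appendix D.

**Remark:** Take $\omega=1$, fix $\rho\le1/50$, and let $d\to\infty$ with $n$ a large multiple of $(\log d/\rho)^{10}$. In polynomial time, BSAM reaches a polylogarithmic Jacobian norm and an average excess test loss $O(\rho)$. By Pinsker's inequality, its average classification error is $1/4+O(\sqrt\rho)$. SAM with the same radius keeps a Jacobian norm of at least $\sqrt d$, and its error is at least $1/2-o(1)$ until time $\exp(d/(100n))$. No other fixed radius gives it a nontrivial test loss in the long run.

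Theorem 4 does not cover SAM with weight decay, with a varying radius, or with a large tuned radius combined with early stopping.

## V. Conclusions

We have identified a mechanism that distinguishes single-sample BSAM from SAM in binary classification. Norm matching directs the exponential weight created by the ascent step toward the network Jacobian. For smooth networks with symmetric initialization, this gives a sharp logarithmic threshold for leaving lazy training. For diagonal networks with noisy labels, it gives an oracle inequality that SAM with a fixed radius cannot match in general.

The analysis uses the fact that the loss gradient of one binary example is a scalar multiple of its Jacobian. Perturbations shared across a batch and multiclass losses lack this property and remain open. Explicit step-size bounds and generalization guarantees beyond diagonal networks also remain open.

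## Appendix A: Proof of Theorem 1

Throughout the appendices we use the following elementary bounds, valid for $A\ge0$:
$$\tfrac12\min(1,e^{-m})\le\psi(m)\le\min(1,e^{-m}),\qquad \psi(m-A)\le e^A\psi(m),\qquad \psi(m)(m-A)\le e^{-A}.\tag{6}$$

**Local expansions.** Work near $(u,0)$ with $u$ regular, and write $p_i=\nabla_vh_i(w)$. Oddness gives $h_i(u,0)=0$ and $\nabla_v^2h_i(u,0)=0$. Taylor expansion then yields
$$\nabla_uh_i=O(\|v\|),\qquad p_i^\top v=h_i+O(\|v\|^3),\qquad m_i^{\max}=m_i-\alpha\rho\big(G_i(u)+O(\|v\|+\rho)\big).\tag{7}$$

The function $\mathbf c_i/\alpha$ does not depend on $\alpha$, is $C^2$ in $(w,\rho,\lambda)$, and vanishes at $\rho=0$. Hence $\mathbf c_i=\alpha\rho(1+\lambda)E_i$, with $E_i=(E_i^u,E_i^v)$ of class $C^1$. At $v=0$ we have $\nu_i=(0,J_i/G_i)$ and $\nabla^2h_i\,\nu_i=(\nabla G_i,0)$. By (4),
$$E_i=(\nabla G_i(u),0)+O(\|v\|+\rho).\tag{8}$$

If $\lambda=1$ and $v=0$, the two probes differ by $v\mapsto-v$. Their gradients have equal norms and equal $v$-components, so $E_i^v=0$ for every small $\rho$. Thus
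$$E_i^v=O(\|v\|)\quad\text{when }\lambda=1.\tag{9}$$

**Proof of (a).** Choose $\zeta$ with $\nabla_vh_i^\top\zeta\ge1$ near $w(0)$ for all $i$. Fix $t$ and put $B=KA$, where $K\ge4$ is a large constant. Stop the flow if $\|w-w(0)\|$ reaches $K'B$, with $K'$ chosen below. Applying (7) at the ascent point gives
$$\nabla_vh_i(w_i^{\max})^\top v\le h_i(w_i^{\max})+C\rho+C(K'B+\rho)^3\le h_i(w_i^{\max})+B/2,$$
provided $K$ is large and $c$ is small. By (2) and (6),
$$\frac12\frac d{dt}\|v-B\zeta\|^2\le\mathbb E_i\chi_i\Big(m_i^{\max}-\frac{\alpha B}2\Big)\le e^{-\alpha B/4}-\frac{\alpha B}4\mathbb E_i\chi_i.$$
Since $te^{-\alpha B/4}\le\alpha^{-2}\le B^2$, integration gives $\alpha\int\mathbb E_i\chi_i\le CB$. The path length is therefore at most $C_1B$, with $C_1$ independent of $K'$. Taking $K'>C_1$ shows that the flow is never stopped and proves (a).

**Tracking the margins of BSAM.** Put $s=1+\alpha^2t$, $z=\alpha v$ and $H=\log(\alpha s)$. A prime denotes $d/ds$. Define
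$$X_i(s)=\frac\rho{\alpha n}\int_1^s(1+\lambda)\chi_i,\qquad X=\sum_iX_i.$$
Equations (3), (7) and (8) give
$$z'=\mathbb E_i\psi(m_i)p_i+O\big(X'(\|z\|+H)\big),\qquad u'=-\sum_iX_i'E_i^u+O\big(\alpha^{-2}\|z\|\,\mathbb E_i\psi(m_i)\big).\tag{10}$$

Fix a small $\delta>0$ and then take $\alpha$ large. Constants in this part do not depend on $\delta$. Let $C_0-1$ bound all $\|E_i^u\|$ near $w(0)$. Stop at the first time at which
$$X=\delta,\qquad \log s=\alpha^{1/4},\qquad \|u-u_0\|=C_0\delta,\quad\text{or}\quad\|z\|=\sqrt\alpha.$$
Until then, $p_i=J_i(u_0)+O(\delta)$ and $|p_i^\top z-m_i|\le1$.

Choose a constant $K$ so that $\tilde z=(1+K\delta)z^*$ satisfies $p_i^\top\tilde z\ge1$. By the optimality conditions for $z^*$, we can write $\tilde z=\sum_i\mu_iJ_i(u_0)$, where $0\le\mu_i\le C$ and $\mu_i=0$ unless $\gamma_i=1$. Let $r=z-\tilde z\log s$ and $\xi_i=m_i-\log s$. Then $p_i^\top r\le\xi_i+1$. If $\gamma_i=1$, we also have $J_i(u_0)^\top r=\xi_i+O(1+\delta\|r\|+\delta H)$. Hence
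$$\frac12(\|r\|^2)'\le\sum_i\Big[\frac{\psi(m_i)(\xi_i+1)}n-\frac{\mu_i\xi_i}s\Big]+\frac Cs(1+\delta\|r\|+\delta H)+CX'\|r\|(\|r\|+H).$$

If $\xi_i\ge-2$, the bracket is at most $C/s$, because $\psi(m_i)\le e^{-\xi_i}/s$. If $\xi_i<-2$, it is at most
$$\frac{|\xi_i|}s\Big(\mu_i-\frac{\min(s,e^{|\xi_i|})}{4n}\Big).$$
This is also at most $C/s$ once $s\ge s_0=1+4n\max_i\mu_i$. On $[1,s_0]$, equation (10) gives $r=O(1)$.

Integrating, $\bar r(s)=\sup_{[1,s]}\|r\|$ satisfies $\bar r^2\le CH+C\delta(\bar r+H)^2$. For small $\delta$ and $\log\alpha\ge1/\delta$, it follows that $\bar r\le C\sqrt\delta H$. Thus
$$\|z\|\le CH,\qquad m_i=\gamma_i\log s+O(\sqrt\delta H).\tag{11}$$
Taking the inner product of the first equation of (10) with $\tilde z$ and integrating gives
$$\int_1^s\mathbb E_i\psi(m_i)\le CH.\tag{12}$$
The second equation of (10) now gives $\|u-u_0\|\le(C_0-1)X+o(1)$ and
$$u-u_0=-\sum_iX_i\nabla G_i(u_0)+O(\delta X)+o(1).\tag{13}$$
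Consequently, only the first two stopping conditions can occur. Finally, (7) gives
$$m_i^{\max}=m_i-\big(\kappa G_i(u_0)+O(\delta)\big)\log\alpha.\tag{14}$$

**Proof of (b).** Here $\kappa G_i(u_0)<2\gamma_i$ for all $i$. By (6), (11) and (14), we can choose $c_1\in(0,1/4)$ and $\delta$ so small that
$$\chi_i\le\alpha^{2-c_1}\psi(m_i)\ \text{ if }\gamma_i=1,\qquad \chi_i\le\min\big\{1,(\alpha^{2-c_1}/s)^{\tilde\gamma_i}\big\}\ \text{ if }\gamma_i>1,$$
where $\tilde\gamma_i=\gamma_i-C\sqrt\delta>1$. In both cases $\int_1^s\chi_i\le C\alpha^{2-c_1}H$, using (12) in the first. Therefore $X\le C\alpha^{-c_1}H\log\alpha$. This tends to zero uniformly for $t\le\exp(\alpha^{c_1/2})$. No stopping occurs in that range, and (11) and (13) prove (b).

**Proof of (c).** Now some $i$ has $\kappa G_i(u_0)>2\gamma_i$. For small $\delta$, equations (11) and (14) give $m_i^{\max}\le0$ while $s\le\alpha^2$. In this range,
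$$\frac\rho{2n\alpha}\le X'\le\frac{2\rho}\alpha.$$
So $X$ reaches $\delta$ at some $s=\Theta(\alpha^2/\log\alpha)$, that is, at $t=\Theta(1/\log\alpha)$. At that time (11) gives $L=o(1)$ and $v=o(1)$.

By Assumption 3, $\|\sum_iX_i\nabla G_i(u_0)\|\ge c_2\delta$, with $c_2>0$ independent of $\delta$. Equation (13) implies
$$\sum_iX_i\big(G_i(u)-G_i(u_0)\big)\le-c_2^2\delta^2+O(\delta^3)+o(1).$$
Since $X_i\geq 0$ and $\sum_iX_i=\delta$, some $G_i$ has decreased by at least $c_2^2\delta/2$. ∎

## Appendix B: Proof of Theorem 2

Use the time $\tau=\alpha\rho t$, and again put $z=\alpha v$. By compactness and a partition of unity, there is a smooth curve $\zeta(\tau)$ with $J_i(\bar u(\tau))^\top\zeta(\tau)\ge5$ for all $i$.

Stop the flow if $\|u-\bar u(\tau)\|$ reaches a small constant or $\|z\|$ reaches $\sqrt\alpha$. Until then, (7)–(9) hold uniformly, $p_i^\top\zeta\ge4$, and $|p_i^\top z-m_i|\le1$. By (3) and (9),
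$$\frac{dz}{d\tau}=\frac\alpha\rho\mathbb E_i\psi(m_i)p_i+O(\|z\|),\qquad \frac{du}{d\tau}=\frac1\rho\mathbb E_i\psi(m_i)\nabla_uh_i-2\mathbb E_i\chi_iE_i^u.$$

Let $r=z-\zeta\log\alpha$. By (6),
$$\psi(m_i)p_i^\top r\le\psi(m_i)(m_i+1-4\log\alpha)\le e\alpha^{-3}-\psi(m_i)\log\alpha.$$
Since $\alpha/\rho\le\alpha^2$ for large $\alpha$, we obtain
$$\frac12\frac d{d\tau}\|r\|^2+\frac{\alpha\log\alpha}\rho\,\mathbb E_i\psi(m_i)\le C\big(\|r\|^2+\log^2\alpha\big).$$
Grönwall's inequality gives
$$\|z\|=O(\log\alpha),\qquad \frac1\rho\int\mathbb E_i\psi(m_i)\,d\tau=O\Big(\frac{\log\alpha}\alpha\Big).\tag{15}$$

Thus $m_i=O(\log\alpha)=o(\alpha\rho)$, and (7) gives $\chi_i\to1$ uniformly. By (8) and (15),
$$u(\tau)=u_0-2\int_0^\tau\nabla\Phi(u)+o(1).$$
The field $\nabla\Phi$ is Lipschitz near the path, so a second use of Grönwall's inequality gives $u\to\bar u$ uniformly. The flow is therefore not stopped before $\tau_1$, and $v\to0$ by (15). The claim about the loss follows from (15) and the bound $\ell(m)\le C(1+|m|)\psi(m)$. ∎

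## Appendix C: Proof of Theorem 3

### Exact dynamics

Index the $D=2(d+1)$ signed features $\pm\phi_k$ by $j$. Let $z_{ij}\in\{\pm1\}$ be $y_i$ times the $j$-th signed feature at $x_i$. In this appendix and the next, $w$ excludes the bias. Define
$$\theta_j=\tfrac12w_j^2,\quad N=\sum_j\theta_j,\quad q_i=\sum_j\theta_jz_{ij},\quad s_i=\frac{q_i}N,\quad G=\sqrt{1+2N},\quad \varepsilon=\frac\rho G,\quad V=N+\beta^2.$$
Then $m_i=y_i\beta+q_i$, and $\|\nabla f(x)\|=G$ for every $x$. Since $z_{ij}^2=1$,
$$m_i^{\max}=m_i-\rho G+\varepsilon^2q_i,\qquad |\varepsilon^2q_i|\le\rho^2/2.\tag{16}$$

The margin gradients at the two probes are $\nabla m_i-\varepsilon(0,w)$ and $\nabla m_i+\lambda\varepsilon(0,w)$. Hence (3) becomes
$$\dot\beta=\mathbb E_ia_iy_i,\qquad \frac d{dt}\log\theta_j=2\,\mathbb E_i(a_iz_{ij}-b_i),\tag{17}$$
where
$$a_i=\psi(m_i)+e_i,\qquad e_i=\chi_i(1-\varsigma_i),\qquad b_i=\varepsilon\chi_i(1+\lambda\varsigma_i).$$
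The norms of the two probe gradients lie in $[G-\rho,G+\rho]$. Their squares differ by at most $8\varepsilon|q_i|+2\varepsilon^2N$. It follows that
$$\varepsilon\chi_i\le b_i\le3\varepsilon\chi_i,\qquad |e_i|\le\varepsilon\chi_i\min\{3,\ 4|s_i|+\varepsilon\}.\tag{18}$$
The right sides of (17) are bounded, so the flow exists for all time and $\theta_j>0$. Also, $a_i>0$ whenever $m_i\le0$. We write $\bar b=\mathbb E_ib_i$.

### The sample event

Let $K$ be a sufficiently large absolute constant, and put
$$\gamma_0=10^{-4},\qquad N_1=(K\Lambda/\rho)^2,\qquad M=6N_1^2.$$
We use the standard Rademacher bound for a 1-Lipschitz loss over an $\ell_1$ ball of bounded features [20]. With probability at least $1-1/n$,
$$\sup_{\|g\|_1\le M}|R(g)-L(g)|\le C'M\sqrt{\log(nD)/n}\le\rho/4.\tag{19}$$
Here $C'$ is absolute, and the last inequality is the condition on $n$. We work on this event, which has two consequences.

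- **(S1)** Every $g$ satisfies $\min_iy_ig(x_i)\le\gamma_0\|g\|_1$. Otherwise, rescale $g$ to norm $M$. Then $L(g)\le e^{-\gamma_0M}\le\rho/4$, which contradicts (19) and Assumption 4.
- **(S2)** Each class makes up at least a fraction $\rho^2$ of the sample. Indeed, let one class have fraction $p$. The constant of size $\log(4/\rho)$ favoring the other class has $L\le\rho/4+p\log(4/\rho)$. Then (19) and Assumption 4 give $p\log(4/\rho)\ge\rho/2$.

### Three lemmas

**Lemma 1 (Comparison).** *Let $g$ have nonnegative coefficients $\theta_j^*$ on the signed features, with sum $B$. Define*
$$\mathcal D=\beta^2+\sum_j\Big(\theta_j^*\log\frac{\theta_j^*}{\theta_j}-\theta_j^*+\theta_j\Big)\ge0.$$
*Then*
$$\tfrac12\dot{\mathcal D}\le L(g)-(1-3\rho)L(f_t)+7\rho(1+B).$$
*In particular, $\dot V<0$ whenever $L(f_t)\ge1$.*

*Proof.* Put $m_i^*=y_ig(x_i)$. By (17),
$$\tfrac12\dot{\mathcal D}=\mathbb E_i\big[a_i(m_i-m_i^*)-b_i(N-B)\big].\tag{20}$$
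Convexity gives $\psi(m_i)(m_i-m_i^*)\le\ell(m_i^*)-\ell(m_i)$. By (18), $|e_im_i^*|+b_iB\le6\rho B$.

If $m_i<0$, then $|e_im_i|\le3\rho\,\ell(m_i)$. If $m_i\ge0$, then (6) and (16) give $\chi_im_i\le\rho G+2$, so $|e_im_i|\le7\rho$. This proves the inequality. For the last claim take $\theta^*=0$, so that $\mathcal D=V$ and $L(g)=\log2$. ∎

**Lemma 2 (Large weights shrink).** *If $\rho G\ge K\Lambda$, then $\dot V\le-\bar bN$.*

*Proof.* In this range, $G^2/3\le N\le G^2/2$ and $\rho G+1\le N/1000$. We claim that
$$a_im_i\le b_iN/4+e^{-N/32}\quad\text{for every }i.\tag{21}$$
If $m_i\le0$, the left side is nonpositive. If $m_i>N/24$, then $a_i\le2e^{-m_i+N/1000}$, so $a_im_i\le e^{-N/32}$.

Suppose $0<m_i\le N/24$. Then $e_im_i\le b_iN/8$ by (18), and $\chi_i\ge\psi(m_i-\rho G/2)$ by (16). If $m_i\le\rho G/2$, then
$$b_iN/8\ge\rho G/48\ge1\ge\psi(m_i)m_i.$$
If $m_i>\rho G/2$, then
$$b_i\ge\frac{\rho}{2G}\,e^{\rho G/2}e^{-m_i}\ge\psi(m_i),$$
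because $\rho G\ge K\log(1/\rho)$. Again $\psi(m_i)m_i\le b_iN/8$. This proves (21).

Next, some example has $m_i\le N/64$. If $|\beta|\le N$, this follows from (S1), since $\|f_t\|_1\le2N$. If $|\beta|>N$, take an example whose label is opposite in sign to $\beta$, which exists by (S2). For this example $\chi_i\ge\frac12e^{-N/64}$, so
$$\bar bN\ge n^{-1}e^{-N/64}\ge4e^{-N/32}.$$
Together with (21), this gives $\mathbb E_ia_im_i\le\bar bN/2$. Apply (20) with $\theta^*=0$. ∎

Lemma 2 alone would allow exponentially slow shrinking, since $\bar b$ is tiny when all margins are far above $\rho G$. The next lemma excludes this.

**Lemma 3 (Shrinking takes polynomial time).** *Let $t_1$ be the first time at which $\rho G\le K\Lambda^2$. Then $t_1\le T_1$ and $V(t_1)\le N_1^2$.*

*Proof.* The case $t_1=0$ is immediate, so assume $t_1>0$. By Lemma 2, $V$ decreases from $N_0$ up to time $t_1$.

*Step 1: the bias stays small.* For the two constant features, (17) gives
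$$\theta_{0,\pm}=\frac{N_0}D\exp\Big(\pm2\beta-2\int_0^t\bar b\Big).$$
Both are at most $V\le N_0$, so $|\beta|\le\frac12\log D+\int_0^t\bar b$. As long as $\beta^2\le N$, Lemma 2 gives $\dot V\le-\bar bV/2$, and hence $\int_0^t\bar b\le2\Lambda$. Then $\beta^2\le9\Lambda^2<N$. By continuity, up to time $t_1$,
$$|\beta|\le3\Lambda,\qquad V/2\le N\le V\le G^2,\qquad \bar b\le-2\dot V/V.\tag{22}$$
In particular, if $t_1$ is finite, then $V(t_1)\le K^2\Lambda^4/\rho^2\le N_1^2$.

*Step 2: slow shrinking forces large margins.* Suppose $t_1>T_1$. Whenever some $m_i\le\rho G$, equation (16) gives $\chi_i\ge1/3$. Lemma 2 then gives $\frac d{dt}\sqrt V\le-\rho/(18n)$. This cannot hold throughout $[0,T_1]$. Hence there is a time $\hat t\le T_1$ at which every margin exceeds $\rho G$. We mark values at this time with a hat.

Let $\pi=\theta/N$, let $\pi_0$ be its uniform initial value, and put $\Delta=\|\hat\pi-\pi_0\|_1$. By (22), $\hat q_i\ge\rho\hat G/2$, so $\hat s_i\ge\rho/\hat G$. The signed features come in opposite pairs, so $\hat s_i=\sum_j(\hat\pi_j-\pi_{0,j})z_{ij}$. Applying (S1) to these coefficients gives
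$$0<\rho/\hat G\le\gamma_0\Delta,\qquad 0<\hat s_i\le\Delta.\tag{23}$$

*Step 3: a comparator from which the flow has moved away.* Let
$$\mu=\frac1{4+2\log D}\ge\frac1{6\Lambda},\qquad \pi^*=(1-\mu)\pi_0+\mu\hat\pi,\qquad Q(t)=\mathrm{KL}(\pi^*\|\pi(t)).$$
For $0<x\le D$,
$$x\log x-x+1\le(1+\log D)(x-1-\log x).$$
To check this, note that both sides vanish at $1$ and compare derivatives. For $x\le1$ use $1-1/x\le\log x\le0$, and for $x\ge1$ use $\log x\le(1+\log x)(1-1/x)$.

Averaging this inequality over $x=\hat\pi_j/\pi_{0,j}$ gives $\mathrm{KL}(\hat\pi\|\pi_0)\le(1+\log D)\mathrm{KL}(\pi_0\|\hat\pi)$. By Pinsker's inequality,
$$Q(\hat t)-Q(0)=(1-\mu)\mathrm{KL}(\pi_0\|\hat\pi)-\mu\,\mathrm{KL}(\hat\pi\|\pi_0)\ge\tfrac12\mathrm{KL}(\pi_0\|\hat\pi)\ge\Delta^2/4.\tag{24}$$

*Step 4: the dynamics do not allow this.* By (17),
$$\dot Q=2\,\mathbb E_ia_i(s_i-\mu\hat s_i).$$
For $t\le\hat t$, equation (22) gives $N\ge\hat N/2$ and $G\ge\hat G/\sqrt2$. Thus $N\mu\hat s_i\ge\mu\rho\hat G/4\ge K\Lambda/24$, and
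$$N(s_i-\mu\hat s_i)\le m_i-K\Lambda/48.$$
Examples with $m_i\le0$ therefore contribute nonpositively to $\dot Q$. For the others, (6) gives $\psi(m_i)(s_i-\mu\hat s_i)\le e^{-K\Lambda/48}$. It remains to bound their terms with $e_i$.

- If $m_i>2\rho G$, then $|e_i||s_i-\mu\hat s_i|\le2e^{1-\rho G}\le e^{-K\Lambda/48}$.
- If $0<m_i\le2\rho G$, then $|s_i|\le3\rho G/N\le9\varepsilon\le\Delta$, by (22) and (23). So (18) gives $|e_i||s_i-\mu\hat s_i|\le74\,\varepsilon b_i\Delta$.

Hence $\dot Q\le148\,\Delta\varepsilon\bar b+4e^{-K\Lambda/48}$. By (22) and (23),
$$\int_0^{\hat t}\varepsilon\bar b\le-2\rho\int_0^{\hat t}\frac{\dot V}{V^{3/2}}\le\frac{4\rho}{\sqrt{\hat V}}\le\frac{7\rho}{\hat G}\le7\gamma_0\Delta.$$
Also $T_1\le18e^\Lambda$ and $(\hat G/\rho)^2\le3e^{2\Lambda}$. For large $K$, this gives $4T_1e^{-K\Lambda/48}\le(\rho/\hat G)^2\le\gamma_0\Delta^2$. We conclude that
$$Q(\hat t)-Q(0)\le1037\gamma_0\Delta^2<\Delta^2/4,$$
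which contradicts (24). ∎

### Completion of the proof

We first show that $\dot V<0$ whenever $V\ge5N_1^2$. If $N\ge N_1$, this follows from Lemma 2. Otherwise $|\beta|\ge2N_1$, so every example whose label is opposite in sign to $\beta$ has loss at least $N_1$. By (S2), $L\ge\rho^2N_1\ge1$, and Lemma 1 applies.

Together with Lemma 3, this gives $V\le5N_1^2$ for all $t\ge T_1$, which proves (a). It also gives $\|f_t\|_1\le N+|\beta|\le M$, so (19) applies to $f_t$.

For (b), let $B=\|g\|_1\le1/\rho$. Since $\theta_j(0)\ge1/2$, we have $\mathcal D(0)\le N_0+2B^2\le\rho T$. Integrating Lemma 1 and using $L\ge0$ gives
$$(1-3\rho)\int_{T_1}^TL(f_t)\,dt\le T\big[L(g)+8\rho(1+B)\big].$$
Now use $T_1\le\rho T$, the bound $L(g)\le1+B$, and (19). This proves the required inequality for $g$. If $B>1/\rho$, the inequality for the zero comparator already implies it, because $\rho B>\log2$. ∎

## Appendix D: Proof of Theorem 4

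**The sample event.** For $k\ge2$, let $\sigma_k$ be the sign of $\sum_iy_ix_{ik}$, with ties resolved as $+1$. Put $\sigma_0=\sigma_1=1$.

For fixed $i$, the variables $\sigma_ky_ix_{ik}$, $k\ge2$, are independent. By exchangeability and Khintchine's inequality, each has mean $\mathbb E|\sum_ly_lx_{lk}|/n\ge1/\sqrt{2n}$. Since $d\ge Cn^2$, Hoeffding's inequality and a union bound give, with probability at least $1-1/n$,
$$\frac1{d+1}\sum_{k=0}^d\sigma_ky_i\phi_k(x_i)\ge\gamma:=\frac1{2\sqrt n}\quad\text{for all }i.\tag{25}$$

**Exact dynamics.** SAM satisfies (16) and (17) with $a_i=\chi_i$ and $b_i=\varepsilon\chi_i$. Its flow exists for all time, for every $\rho\ge0$. Define
$$S=\int_0^t\mathbb E_i\chi_i,\qquad P=\int_0^t\varepsilon\,\mathbb E_i\chi_i,\qquad \xi_k=\int_0^t\mathbb E_i\chi_iy_i\phi_k(x_i).$$
Then $f_t=\beta+\sum_kp_k\phi_k$, with
$$\beta=\xi_0,\qquad p_k=\omega^2e^{-2P}\sinh2\xi_k,\qquad N=\omega^2e^{-2P}\sum_k\cosh2\xi_k.$$
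We have $|\xi_k|\le S$, and (25) gives $\sum_k|\xi_k|\ge(d+1)\gamma S$. Jensen's inequality and $\cosh\le1+|\sinh|$ yield
$$N_0e^{-2P}\cosh(2\gamma S)\le N\le N_0e^{-2P}+\sum_k|p_k|.\tag{26}$$

We record two facts. First, $S\to\infty$. Otherwise the parameters would remain bounded, so every $\chi_i$ would be bounded below, a contradiction. Second,
$$\rho\le\gamma\sqrt{N_0}/2\quad\Longrightarrow\quad N(t)\ge N_0/2\ \text{ for all }t.\tag{27}$$
Indeed, while $N\ge N_0/4$ we have $\varepsilon\le\gamma$, so $P\le\gamma S$. Then (26) gives $N\ge N_0/2$, and continuity proves (27).

**Proof of (a).** Suppose $\liminf_tR(f_t)<\log2$, and choose times $t_l\to\infty$ with $R(f_{t_l})\le\log2$.

Each label has conditional probability at least $1/4$, so $R(f)\ge\mathbb E|f|/4$. The numbers $\beta$ and $p_0$ have the same sign, so Khintchine's inequality gives $\mathbb E|f_t|\ge(\sum_kp_k^2/2)^{1/2}$. At the times $t_l$ we therefore have $\sum_k|p_k|\le4\sqrt{d+1}$.

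By the upper bound in (26), $N(t_l)$ is bounded. Since $S\to\infty$, the lower bound forces $P\to\infty$. Hence
$$N(t_l)\le5\sqrt{d+1}<N_0/2\quad\text{for large }l.$$
By (27), $\rho^2>N_0/(16n)\ge(d+1)/(16n)$. Because $d\ge Cn^2$, it follows that $\varepsilon\ge2$ at such a time $t_l$.

Now $\dot N\le2(1-\varepsilon)N\dot S$. So the inequality $\varepsilon\ge2$ persists, and $N\to0$. Thus $f_t-\beta(t)\to0$ uniformly. The classes are equally likely, so every constant predictor has test loss at least $\log2$. This contradicts the supposition.

**Proof of (b).** The Jacobian bound follows from (27), which also gives $\varepsilon\le1/(100n)$. Put $T=\exp(N_0/(100n))$. We claim that $S<1$ on $[0,T]$.

While $S\le1$, we have $N\le e^2N_0$, so $\rho G\le0.04N_0/n$. By (6) and (16),
$$\dot V\le2\,\mathbb E_i\chi_im_i\le2(2\rho G+\log T)\dot S+2/T.$$
Thus $N\le V\le N_0+0.18N_0/n+2$. If $S$ reached $1$, then (26) would give
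$$N\ge N_0\Big(1-\frac{0.02}n\Big)\Big(1+\frac1{2n}\Big)\ge N_0+0.47N_0/n.$$
This is impossible because $N_0/n\ge C$, which proves the claim.

For $0<t\le T$ we therefore have $2|\xi_k|\le|\sinh2\xi_k|\le4S$. Also $\sum_{k\ge2}|\xi_k|\ge d\gamma S/2$. By the Cauchy–Schwarz inequality,
$$\max_k|p_k|\le8\sqrt{n/d}\,\Big(\sum_{k\ge2}p_k^2\Big)^{1/2}.$$

On a fresh example, write $f_t(x)=p_1x_1+W$, where $W$ is independent of $(x_1,y)$. The Berry–Esseen theorem gives $\Pr(|W|\le|p_1|)\le C\sqrt{n/d}$. On the complementary event the prediction is the sign of $W$, which is wrong with probability $1/2$. ∎
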